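\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Lap}{\hat{\mathcal{L}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A deterministic proof of the normalized Laplacian spectral limit for random geometric graphs of growing degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamidouche, Cottatellucci and Avrachenkov showed that, in the connectivity regime, the regularized normalized Laplacians of a random geometric graph (RGG) and of a grid graph have the same limiting eigenvalue distribution (LED). We give a short proof that uses no probability. For a fixed dimension and norm, and for every placement of the points on the torus, the cubed L\'evy distance between the two spectral distributions is at most $C/a_n$, where $a_n$ is the average degree of the RGG. Whenever $a_n\to\infty$, both LEDs are the Dirac measure at one. With a variance estimate, the same lemmas give a bound in the thermodynamic regime. It implies the bound stated by those authors when the grid degree is at most $7/4$ times the average degree. We show that their thermodynamic bound fails in dimension $100$, so some restriction is necessary.
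\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{andom} walks and diffusion on a spatial network are governed by the eigenvalues of its normalized Laplacian, and the random geometric graph (RGG) is the basic model of such a network.

Fix a dimension $d\ge1$ and a norm $\|\cdot\|$ on $\mathbb{R}^d$, and give the unit torus $\mathbb{T}^d$ the induced distance. For a configuration $\X$ of $n$ points $x_1,\dots,x_n$, the graph $G(\X,r_n)$ joins $x_i$ and $x_j$, $i\neq j$, when their distance does not exceed $r_n$. The RGG is obtained from a configuration $\X_n$ of independent uniform points. Put $a_n=\theta nr_n^d$, where $\theta$ is the volume of the unit ball. For $r_n\to0$, this is asymptotically the average degree \cite{penrose}. One speaks of the connectivity regime when $a_n=\Omega(\log n)$, and of the thermodynamic regime when $a_n$ equals a constant $\gamma>0$.

In \cite{rai}, Rai compares the random walk spectrum of the RGG with that of a deterministic geometric graph (DGG) on a grid. He matches the random points to the grid points and applies Chernoff bounds, which requires $r_n$ to be much larger than the bottleneck matching distance. The main result of Hamidouche, Cottatellucci and Avrachenkov \cite[Theorem~1]{hca} extends the comparison to the whole connectivity regime. Their journal article \cite{journal} proceeds through a tail bound on the Hilbert--Schmidt distance between the two Laplacians. Bounds for the thermodynamic regime are stated in \cite[Theorem~2]{hca} and \cite[Lemma~2]{dimension}.

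Here we prove \cite[Theorem~1]{hca}, together with its rates, by counting. The second moment of the spectrum about one is controlled by the sum of the reciprocal degrees. If the torus is cut into cells of diameter at most $r_n$, each cell contributes at most a constant to this sum, however many points it contains. The argument applies to the RGG and the DGG alike. It needs no matching, no concentration of degrees, no matrix perturbation theorem and no formula for the grid eigenvalues. We then treat the thermodynamic regime, where \cite[Theorem~2]{hca} turns out to be false in its stated generality.

The ingredients are classical, and our contribution is to combine them. The second moment about one is twice the general Randi\'c index when there is no regularization \cite{cavers}. Frenkel \cite[Proposition~2.1]{frenkel} uses a second moment to obtain a Dirac limit for adjacency matrices divided by a diverging degree bound. Our cell count is an easy case of the Caro--Wei inequality \cite{alon}, and a similar covering argument is standard in kernel regression \cite[Chapter~5]{gyorfi}. The passage from paired eigenvalues to the L\'evy distance follows Bai \cite{bai}. All of these steps are proved below.

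\section{Spectral Analysis}

When $n$ is a $d$-th power, let $\D_n$ be the grid of spacing $n^{-1/d}$ on $\mathbb{T}^d$. The DGG is $G(\D_n,r_n)$. For any configuration $\X$, write $(\chi_{ij})$ for the adjacency matrix of $G(\X,r_n)$ and $N_i$ for the degree of $x_i$. Given $\alpha\ge0$, set
\[
w_{ij}=\chi_{ij}+\frac{\alpha}{n},\qquad D_i=N_i+\alpha=\sum_j w_{ij}.
\]
The regularized normalized Laplacian is
\[
\Lap(\X)=I-S,\qquad S_{ij}=\frac{w_{ij}}{\sqrt{D_iD_j}}.
\]
We read $0/0$ as $0$, which matters only for isolated vertices when $\alpha=0$.

For a real symmetric matrix $A$, let $F^A(x)$ be the fraction of its eigenvalues that are at most $x$. Thus $F^I$ is the distribution function of the Dirac measure at one. The L\'evy distance $L(F,H)$ is the infimum of the $\epsilon>0$ such that
\[
H(x-\epsilon)-\epsilon\le F(x)\le H(x+\epsilon)+\epsilon\quad\text{for all }x.
\]
We abbreviate $L_n=L(F^{\Lap(\X_n)},F^{\Lap(\D_n)})$.

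Let $\kappa$ be the maximum of the norm on $[-1,1]^d$, so that $\kappa=d^{1/p}$ for the $\ell_p$ norm. We assume $0<r_n\le\kappa$. Nothing is lost, since the graph is already complete at $r_n=\kappa$.

\begin{theorem}\label{main}
Let $C=6\theta(2\kappa)^d$. For every $\alpha\ge0$ and any two configurations $\X,\Y$ of $n$ points in $\mathbb{T}^d$,
\[
L^3\big(F^{\Lap(\X)},F^{\Lap(\Y)}\big)\le\frac{C}{a_n},\qquad
L^3\big(F^{\Lap(\X)},F^{I}\big)\le\frac{C}{a_n}.
\]
In particular, if $a_n\to\infty$ and $t>0$, then
\[
P\{L_n^3>t\}=0\quad\text{for all sufficiently large }n.
\]
\end{theorem}

Theorem~1 of \cite{hca} asserts that this probability tends to zero when $a_n=\Omega(\log n)$, $a_n\ge2d$ and $\alpha\to0$. That statement follows. So do all the polynomial and exponential rates listed after it, because the probability is eventually zero. The regularizer $\alpha$ may depend on $n$ in any way. Theorem~\ref{main} also gives the Dirac limit in every fixed dimension, whereas \cite[Lemma~1]{hca} concerns $d=1$.

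In the thermodynamic regime and for large $n$, every vertex of the DGG has the same degree $\gamma'$. It is the number of nonzero integer vectors of norm at most $\rho=(\gamma/\theta)^{1/d}$. Define
\[
h(x)=\frac{x}{(x+\alpha)^2},\qquad h(0)=0.
\]

\begin{theorem}\label{thermo}
Let $a_n\equiv\gamma>0$ and $\tau=2h(\gamma)+h(\gamma')$. For all sufficiently large $n$, every $\alpha\ge0$ and every $\eta>0$,
\[
P\Big\{L_n^3>\tau+\frac2n+\eta\Big\}\le\frac{2(\gamma+1)^2}{n\eta^2}.
\]
Hence, for fixed $\alpha$, $P\{L_n^3>t\}\to0$ for every $t>\tau$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thermo}.
\end{proof}

The value $\tau$ is at most half of the threshold $\max\{4h(\gamma'),8h(\gamma)\}$ in \cite[Lemma~2]{dimension}. A different threshold, $8\gamma/(\gamma'+\alpha)^2$, is asserted in \cite[Theorem~2]{hca} for all $d\ge1$ and $\gamma\ge2d$. We recover it under a condition on $\gamma'$.

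\begin{corollary}\label{cor}
Let $a_n\equiv\gamma$, and fix $\alpha\ge0$ with $\gamma'+\alpha>0$. If $\gamma'\le7\gamma/4$, then $P\{L_n^3>t\}\to0$ for every $t>8\gamma/(\gamma'+\alpha)^2$. The condition $\gamma'\le7\gamma/4$ holds for all $\gamma$ when $d=1$, and for all $\gamma$ when $d=2$ with the Euclidean norm. For any fixed dimension and norm, it holds once $\gamma$ is large enough.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Both theorems rest on the next two lemmas.

\begin{lemma}\label{trace}
For every configuration and every $\alpha\ge0$,
\[
\tr S^2\le1+\sum_i h(N_i).
\]
\end{lemma}
\begin{proof}
An index with $D_i=0$ gives a zero row and column, and we omit it. By $2/(D_iD_j)\le D_i^{-2}+D_j^{-2}$ and symmetry,
\[
\tr S^2=\sum_{i,j}\frac{w_{ij}^2}{D_iD_j}\le\sum_i\frac{1}{D_i^2}\sum_j w_{ij}^2 .
\]
The inner sum is $N_i+(2\alpha N_i+\alpha^2)/n\le N_i+D_i^2/n$.
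\end{proof}

\begin{lemma}\label{levy}
If $S$ and $S'$ are real symmetric $n\times n$ matrices with nonnegative traces, then
\[
L^3\big(F^{I-S},F^{I-S'}\big)\le\frac{\tr S^2+\tr S'^2}{n}.
\]
\end{lemma}
\begin{proof}
Let $u_i$ and $v_i$ be the eigenvalues of $S$ and $S'$ in increasing order. Then
\[
0\le\sum_{i<j}(u_i-u_j)(v_i-v_j)=n\sum_i u_iv_i-\tr S\,\tr S'.
\]
So $\sum_i u_iv_i\ge0$, and $\sum_i(u_i-v_i)^2\le\tr S^2+\tr S'^2$. If $n\epsilon^3$ exceeds the last quantity, then $|u_i-v_i|\le\epsilon$ for all but at most $\epsilon n$ indices. This gives both inequalities in the definition of $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Partition the torus into $M=\lceil\kappa/r_n\rceil^d$ equal half-open cubes. Any two points in the same cube are within distance $r_n$. If a cube contains $k\ge1$ points of the configuration, each of them has $N_i+1\ge k$, so their values of $1/(N_i+1)$ add up to at most one. Therefore
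\[
\sum_i\frac{1}{N_i+1}\le M .
\]
Since $h(N)\le2/(N+1)$ for all integers $N\ge0$, Lemma~\ref{trace} gives
\[
\frac{\tr S^2}{n}\le\frac{3M}{n}\le\frac{3(2\kappa)^d}{nr_n^d}=\frac{C}{2a_n}.
\]
Now apply Lemma~\ref{levy}, with $S'=I-\Lap(\Y)$ for the first bound and $S'=0$ for the second.
\end{proof}

The Hilbert--Schmidt distance considered in \cite{journal} obeys the same bound. Indeed, $S$ and $S'$ have nonnegative entries, so $\tr SS'\ge0$. Hence $\frac1n\tr(\Lap(\X)-\Lap(\Y))^2\le C/a_n$ under every labeling of the points.

The last lemma is needed only to show that Corollary~\ref{cor} requires a restriction.

\begin{lemma}\label{lower}
For $a_n\equiv\gamma$ and fixed $\alpha\ge0$,
\[
\liminf_{n\to\infty}\E L_n\ge\frac18\left(\frac{\gamma}{(\gamma+1+\alpha)^2}-h(\gamma')\right).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Numerical Evaluation}

We evaluate the thermodynamic bounds in two cases. No simulation is involved.

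The experiment in \cite{hca} has $d=1$, $r_n=12/n$ and $\alpha=0.001$. Here $\gamma=\gamma'=24$, so $\tau<1/8$, while $8\gamma/(\gamma'+\alpha)^2$ is about $1/3$.

Next, take the Euclidean norm with $d=100$, $\gamma=200$ and $0\le\alpha\le1$. The hypothesis $\gamma\ge2d$ of \cite[Theorem~2]{hca} is satisfied. The ball of radius $2$ has volume
\[
(4\pi)^{50}/50!\le(4\pi e/50)^{50}<1,
\]
so $\rho>2$. Counting the vectors with four entries $\pm1$ and all other entries zero, we get $\gamma'\ge16\binom{100}{4}>6\cdot10^7$. Thus
\[
\frac{8\gamma}{(\gamma'+\alpha)^2}<5\cdot10^{-13}.
\]
On the other hand, Lemma~\ref{lower} gives $\liminf\E L_n>6\cdot10^{-4}$. Since $L_n\le1$, we have $\E L_n\le10^{-4}+P\{L_n^3>10^{-12}\}$. It follows that
\[
\liminf_{n\to\infty}P\{L_n^3>10^{-12}\}>5\cdot10^{-4},
\]
which contradicts \cite[Theorem~2]{hca}.

We have used the definition $\gamma=\theta nr_n^d$ given in \cite{hca}. The one-dimensional formulas and the experiment of that paper put $nr_n^d$ in the place of $\gamma$, and the outcome is similar under this reading. For $d=1$, the threshold becomes $4\gamma/(\gamma'+\alpha)^2$ in our notation. It is valid, because $\gamma'\le\gamma$ gives $\tau\le3\gamma/(\gamma'+\alpha)^2$. For the $\ell_\infty$ norm with $nr_n^d=2d$ and $d\ge3$, we have $\gamma=2^{d+1}d$ and $\gamma'=3^d-1$. The threshold is then $O(d\,9^{-d})$. For fixed $\alpha$, the cube of the bound in Lemma~\ref{lower} is of order $d^{-3}8^{-d}$, so the threshold again fails for large $d$.

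\appendices

\section{Proof of Theorem~\ref{thermo}}\label{app:thermo}

Take $n\ge2$ so large that a ball of radius $r_n$ does not overlap itself on the torus. Each degree of the RGG then has law $\mathrm{Bin}(n-1,q)$ with $q=\gamma/n$. Put $Y=\sum_i h(N_i)$. Lemmas~\ref{trace} and~\ref{levy} give
\[
L_n^3\le\frac{Y}{n}+h(\gamma')+\frac2n .
\]
By Chebyshev's inequality, it suffices to prove
\[
\E Y\le2nh(\gamma),\qquad \operatorname{Var}Y\le2n(\gamma+1)^2 .
\]

For the mean, let $Z\sim\mathrm{Bin}(n-2,q)$. The identity $k\binom{n-1}{k}=(n-1)\binom{n-2}{k-1}$ gives
\begin{equation}\label{mean}
\E Y=(n-1)\gamma\,\E(Z+1+\alpha)^{-2}.
\end{equation}
Likewise, $\binom{n-2}{k}/((k+1)(k+2))=\binom{n}{k+2}/(n(n-1))$ gives
\[
\E\frac{\gamma^2}{(Z+1)^2}\le\E\frac{2\gamma^2}{(Z+1)(Z+2)}
\le\frac{2\gamma^2}{n(n-1)q^2}=\frac{2n}{n-1}.
\]
The number $(Z+1+\alpha)/(\gamma+\alpha)$ is a convex combination of $(Z+1)/\gamma$ and $1$, with nonrandom weights. By convexity of $x^{-2}$,
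\[
\E\Big(\frac{\gamma+\alpha}{Z+1+\alpha}\Big)^2\le\frac{2n}{n-1}.
\]
Substituting in \eqref{mean} proves the bound on $\E Y$.

For the variance, we use the Efron--Stein inequality \cite[Theorem~3.1]{blm}. It states that a square-integrable function $Y$ of independent variables $x_1,\dots,x_n$ satisfies
\[
\operatorname{Var}Y\le\frac12\sum_i\E(Y-Y_i)^2,
\]
where $Y_i$ is obtained by replacing $x_i$ with an independent copy. This replacement can change only the degrees of $x_i$, of its $N_i$ old neighbors and of its $N_i'$ new neighbors. Since $0\le h\le1$ on the nonnegative integers, $|Y-Y_i|\le1+N_i+N_i'$. Both $N_i$ and $N_i'$ have second moment at most $\gamma^2+\gamma\le(\gamma+\frac12)^2$. Minkowski's inequality gives $\E(Y-Y_i)^2\le(2\gamma+2)^2$, and the bound on $\operatorname{Var}Y$ follows. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

If $\gamma'\le7\gamma/4$, then $\gamma'+\alpha\le\frac74(\gamma+\alpha)$. Hence
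\[
\tau\le\Big(2\cdot\frac{49}{16}+\frac74\Big)\frac{\gamma}{(\gamma'+\alpha)^2}<\frac{8\gamma}{(\gamma'+\alpha)^2},
\]
and Theorem~\ref{thermo} applies.

For $d=1$, we have $\gamma'=2\lfloor\gamma/2\rfloor\le\gamma$.

In the Euclidean plane, $\gamma=\pi\rho^2$. For $\rho^2$ in $(0,1)$, $[1,2)$, $[2,4)$ and $[4,5)$, the degree $\gamma'$ is $0$, $4$, $8$ and $12$ respectively, so $\gamma'/\gamma\le4/\pi$. For $\rho^2\ge5$, the unit squares centered at the counted lattice points lie in the disc of radius $\rho+1/\sqrt2$. Thus $\gamma'/\gamma\le(1+1/\sqrt{10})^2<7/4$.

For any fixed dimension and norm, the same comparison of volumes gives $\gamma'/\gamma\le(1+\kappa/(2\rho))^d$, which tends to one as $\gamma\to\infty$. \qed

\section{Proof of Lemma~\ref{lower}}\label{app:lower}

Let $F$ and $H$ be the spectral distribution functions of $\Lap(\X_n)$ and $\Lap(\D_n)$, and let $s$ and $s'$ be their second moments about one. Apart from zero rows and columns, $S$ is similar to the stochastic matrix $(w_{ij}/D_i)$. Both distributions are therefore supported on $[0,2]$.

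For $\epsilon>L_n$, we have
\[
|F(x)-H(x)|\le H(x+\epsilon)-H(x-\epsilon)+\epsilon,
\]
and the integral of the right side over $[0,2]$ is at most $4\epsilon$. Integration by parts gives
\begin{equation}\label{gap}
|s-s'|\le2\int_0^2|F(x)-H(x)|\,dx\le8L_n .
\end{equation}

By Lemma~\ref{trace}, $s'\le h(\gamma')+1/n$. For the RGG, $s\ge\frac1n\sum_{i,j}\chi_{ij}/(D_iD_j)$. With $q=\gamma/n$ and $n$ large, the conditional means of $D_1$ and $D_2$ given $\chi_{12}=1$ equal $1+(n-2)q+\alpha\le\gamma+1+\alpha$. The function $1/(xy)$ is convex on the positive quadrant, so Jensen's inequality yields
\[
\E s\ge(n-1)q\,\E\Big[\frac{1}{D_1D_2}\,\Big|\,\chi_{12}=1\Big]
\ge\frac{(n-1)q}{(\gamma+1+\alpha)^2}.
\]
Taking expectations in \eqref{gap} and letting $n\to\infty$ completes the proof. \qed

\end{document}
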